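# When do robust regression estimators agree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust regression estimators are known to share their slopes if the errors are conditionally symmetric or independent of the regressors. We prove converses for the population versions of these estimators, in families containing all small smooth perturbations of one score or weight function. On a convex region of regressors, the regression functions of such M-estimators are all linear only in the two known cases, even if their coefficients may depend on the score. This requires no distributional assumption for monotone scores, and unique nondegenerate minimizers for redescending scores. For monotone scores and finitely supported designs, we determine exactly which combinations of coefficients do not depend on the score. For smoothly weighted least trimmed squares with a positive continuous error density and a nondegenerate fit, the normal equations admit exactly one further structure of the untrimmed errors: a common density plus flat noise in an amount depending on the regressors. Finally, under boundedness conditions, we find the spread of the slopes up to constant factors. Its order is at least the product of asymmetry and dependence.

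*Keywords:* asymmetry, Fisher consistency, heteroscedasticity, least trimmed squares, M-estimation

*JEL codes:* C13, C21

# 1. Introduction

Every robust regression method requires a choice of a loss or weight function. Two-step methods, such as those of Gervini and Yohai (2002) and Čížek (2010), let the data make this choice. It is meant to affect precision and robustness, but not the quantity being estimated. This is known to be so in two situations. If the errors are conditionally symmetric, the true coefficients solve the population normal equations for every symmetric loss. If the errors are independent of the regressors, only the intercept depends on the loss (Carroll, 1979; Carroll and Welsh, 1988).

Errors are however often heteroscedastic and skewed at once. The reweighted least trimmed squares (RLTS) estimator of Čížek (2010) is designed for either feature, but its theory assumes one of the two situations (Assumption A2 there). That paper describes independence as a simplification and leaves open which dependence could be allowed under asymmetry.

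Earlier work provides sufficient conditions and examples. Li and Duan (1989) show that M-estimators agree up to scale in single-index models with suitable designs. Newey and Steigerwald (1997) show that non-Gaussian quasi-likelihood can be inconsistent in asymmetric location-scale models. For a single distribution, all measures of location agree only under symmetry (Bickel and Lehmann, 1975; Doksum, 1975). Gourieroux et al. (1984) answer the dual question of which criteria are consistent for all error distributions. Closest to our question, Lei et al. (2018, Section 2.3) remark that the estimand depends on the loss when the errors are neither symmetric nor identically distributed. We know of no earlier theorem establishing such a converse.

We prove several. The central result is that, on a convex region of regressors, a linear model can be correctly specified for all M-estimators close to a given one only if the errors are symmetric or identically distributed. The coefficients are not assumed to agree. The reason is that M-functionals of location at asymmetric distributions, no two of which are shifts or reflections of each other, can be moved independently by changing the score. These statements hold for arbitrary distributions if the scores are monotone, and under the usual identification condition otherwise. For monotone scores, we also characterize agreement in a single design.

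Trimming changes the answer. Under regularity conditions, we find all error structures for which given slopes solve the normal equations of all smoothly weighted trimmed estimators close to a given one. They include heteroscedastic asymmetric models in which monotone M-estimators disagree. We also determine the order of the disagreement for bounded regressors and densities.

All results concern population functionals and families rich in perturbations. Varying a single tuning constant is in general not enough, as we show by examples.

Section 2 defines the estimators, and Section 3 studies M-estimators. Trimmed estimators are treated in Section 4 and approximate agreement in Section 5. The two appendices contain all proofs.

# 2. Robust regression functionals

Let $y\in\mathbb R$ be a response, $x=(1,z^\top)^\top\in\mathbb R^p$ the regressors, and $F_x$ the distribution of $y$ given $x$. The distribution of $x$ is called the *design*. We always assume that it has a finite mean and is not concentrated on a proper subspace. It is *finite* if it has finitely many support points.

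A *score* is an odd, infinitely differentiable function $\psi=\rho'$ that is bounded together with each of its derivatives. The corresponding M-estimator (Huber, 1973) estimates the minimizer $\beta(\psi)$ of $\mathrm E\{\rho(y-x^\top\beta)-\rho(y)\}$, which solves

$$\mathrm E\{x\,\psi(y-x^\top\beta)\}=0. \tag{1}$$

The slopes of $\beta(\psi)$ are denoted $b(\psi)$. In the location model with distribution $F$, the minimizer is denoted $T_\psi(F)$. Let $\Psi_+$ be the set of scores with $\psi'>0$. For these scores the criterion is strictly convex and coercive, so $\beta(\psi)$ exists and is the only solution of (1).

Let $\mathcal D$ be the space of odd, infinitely differentiable functions with compact support. A nonempty set $U$ of scores is an *open family* if, for all $\psi\in U$ and $\chi_1,\dots,\chi_k\in\mathcal D$,

$$\psi+a_1\chi_1+\dots+a_k\chi_k\in U\quad\text{for all sufficiently small }a\in\mathbb R^k. \tag{2}$$

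Examples are $\Psi_+$ and its intersection with an arbitrarily small open ball, in the supremum norm, around one of its elements. Dividing all residuals by a preliminary scale turns one open family into another.

To cover the redescending scores of high breakdown-point estimators (Yohai, 1987), we use the following condition on an open family $U$ and a distribution $F$.

**Assumption A.** For each $\psi\in U$, the minimizer $T_\psi(F)$ exists, is unique, and satisfies $\int\psi'\{y-T_\psi(F)\}\,dF(y)>0$. It is continuous in the coefficients $a$ in (2).

Assumption A holds for every $F$ if $U\subset\Psi_+$.

A distribution is *symmetric* if it is symmetric about some point. Two distributions are *congruent* if one is the image of the other under a map $y\mapsto\pm y+c$.

# 3. Agreement of M-estimators

We first describe the set of all estimands in a finite design. This leads to the main result on linear models. Arbitrary fixed designs are considered last.

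## 3.1 Finite designs

Let $V\subset\mathbb R^p$ be a subspace and $P_V$ the orthogonal projection on it. We call the affine space $\beta^0+V$ *balanced* if there is a subspace $L$ with $L+V=\mathbb R^p$ such that

$$\mathrm E\{h^\top x\;g(P_Vx,\;y-x^\top\beta^0)\}=0 \tag{3}$$

for all $h\in L$ and all bounded measurable $g$ satisfying $g(-v,-u)=-g(v,u)$.

Conditional symmetry gives (3) with $V=\{0\}$. Independence gives it with $V$ equal to the intercept axis and $h^\top x$ running over the centered regressors. Larger spaces $V$ cover, for example, a randomized treatment with a constant effect and misspecified controls. The first theorem shows that (3) is the only possible reason for agreement. It does not require an intercept.

**Theorem 1.** *Let the design be finite and the distributions $F_x$ arbitrary. There is a smallest balanced affine space $\mathcal B$. It contains $\beta(\psi)$ for all $\psi\in\Psi_+$. For every open family $U\subset\Psi_+$, the set $\{\beta(\psi):\psi\in U\}$ has interior points relative to $\mathcal B$.*

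*In particular, $c^\top\beta(\psi)$ is constant on $U$ if and only if $c^\top\beta$ is constant on some balanced affine space.*

For the comparison of $k$ groups, the condition becomes explicit and the result extends to redescending scores.

**Theorem 2.** *Let Assumption A hold for an open family $U$ and distributions $F_1,\dots,F_k$. The set*

$$\{(T_\psi(F_1),\dots,T_\psi(F_k)):\psi\in U\}$$

*has interior points in $\mathbb R^k$ if and only if no $F_i$ is symmetric and no two of them are congruent.*

It follows that **an asymmetric distribution is determined by its M-functionals of location**. Indeed, let $F$ be asymmetric and $T_\psi(F)=T_\psi(G)$ on an open family in $\Psi_+$. The common value is not constant, so $G$ is asymmetric and hence congruent to $F$. A reflection would make the common value constant, and a nonzero shift is impossible. Thus $G=F$.

The richness of the family matters here. Let $F$ be continuous and strictly increasing with a finite mean, and put $\pi(u)=\int|y-u|\,dF(y)$. For any continuous positive function $k$ increasing to one, the equation $2G-1=k(\pi)(2F-1)$ defines another distribution function $G$. Huber's location with tuning constant $c$ solves $\int_{t-c}^{t+c}(2F-1)=0$. Since $\pi'=2F-1$, this equation is equivalent to $\pi(t-c)=\pi(t+c)$ for both $F$ and $G$. All their Huber locations therefore coincide.

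## 3.2 Correct specification

Now let $F_x$ be given for every $x\in\mathcal X=\{1\}\times\mathcal Z$, where $\mathcal Z\subset\mathbb R^{p-1}$ is convex and has interior points. The regression function belonging to a score is $m_\psi(x)=T_\psi(F_x)$. The classical assumption reads as follows.

**(SI)** For some $\beta^0$, the conditional distribution of $y-x^\top\beta^0$ is either symmetric about zero for all $x\in\mathcal X$ or the same for all $x\in\mathcal X$.

**Theorem 3.** *Let Assumption A hold for an open family $U$ and every $F_x$.*

1. *The function $m_\psi$ is linear for every $\psi\in U$ if and only if (SI) holds.*

2. *Let $U\subset\Psi_+$ and $c\ne0$. Then (SI) holds if and only if, for each $\psi\in U$, the value $c^\top\beta(\psi)$ is the same for all finite designs on $\mathcal X$.*

3. *Let $U\subset\Psi_+$ and $\sigma(x)>0$, and let $m^\sigma_\psi(x)$ be the root $t$ of $\int\psi\{(y-t)/\sigma(x)\}\,dF_x(y)=0$. This function is linear for every $\psi\in U$ if and only if there are $\beta^0$, $\gamma$, and a random variable $e$ with the following property. At each $x$, either $x^\top\gamma=0$ and $y-x^\top\beta^0$ is symmetric about zero, or $\sigma(x)=|x^\top\gamma|$ and $y-x^\top\beta^0$ is distributed as $(x^\top\gamma)e$.*

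4. *Suppose that every $m_\psi$, $\psi\in U$, belongs to a model $m(\cdot,\theta)$ that is continuously differentiable in $\theta$ on an open subset of $\mathbb R^d$. Then the asymmetric distributions among the $F_x$ form at most $d$ congruence classes. This holds for any set $\mathcal X$.*

In part 1, the slopes may depend on the score, yet linearity alone forces them to coincide. Quantile regression behaves differently: all conditional quantiles are linear in a large class of heteroscedastic asymmetric models (Koenker, 2005).

Part 2 uses the link between correct specification and invariance to the design emphasized by Buja et al. (2019). If (SI) fails, then for each coefficient every open family in $\Psi_+$ contains an estimator for which that coefficient changes with the design.

Parts 3 and 4 show that two natural remedies help little. Studentizing by a variance function (Carroll and Ruppert, 1982) leaves only the linear location-scale model. Its coefficients $\beta^0+\gamma T_\psi(e)$ depend on the score when $e$ is asymmetric. A nonlinear parametric model accommodates only finitely many asymmetric error distributions, up to congruence.

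## 3.3 Arbitrary designs

For one fixed design, the slopes can agree under conditions weaker than (SI). There are still exactly two cases.

**Theorem 4.** *Let $U\subset\Psi_+$ be an open family, $b\in\mathbb R^{p-1}$, and $\varepsilon=y-z^\top b$. Then $b(\psi)=b$ for all $\psi\in U$ if and only if one of the following holds:*

1. *$\varepsilon$ is symmetric about some $t$, and $\mathrm E(z\mid\varepsilon)$ is an even function of $\varepsilon-t$;*
2. *$\mathrm E(z\mid\varepsilon)=\mathrm Ez$ almost surely.*

This result bears on two-step estimation. When a first step selects the score, its error enters the slopes through the derivative of $b(\psi)$. By Theorem 4, this derivative can vanish throughout an open family only in the two listed cases.

# 4. Agreement of trimmed estimators

Least weighted squares (Víšek, 2002) minimizes $\sum_i w(i/n)r^2_{[i]}(\beta)$, where $r^2_{[i]}(\beta)$ are the ordered squared residuals. Indicator weights give least trimmed squares and RLTS. We consider smooth weights vanishing on $[\lambda,1]$, where $\lambda=1/2$ corresponds to the maximal breakdown point.

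Fix slopes $b$ and let $F$ be the unconditional distribution function of $\varepsilon=y-z^\top b$. Put $G_t(u)=F(t+u)-F(t-u)$. For a finite signed measure $\nu$, define

$$\psi_{t,w}(u)=u\,w\{G_t(|u|)\},\qquad \Lambda_\nu(t;w)=\int\psi_{t,w}(u-t)\,d\nu(u).$$

The population normal equation for the intercept $t$ is $\Lambda_F(t;w)=0$. The equation for the $j$th slope is $\Lambda_\nu(t;w)=0$ with $\nu(A)=\mathrm E\{z_jI(\varepsilon\in A)\}$. If $\nu$ is instead the distribution of $\varepsilon$ given $x$, the same equation expresses correct specification at $x$.

**Assumption B.**

**B1** $F$ has a positive continuous density $f$.

**B2** $w$ is continuously differentiable, $w'<0$ on $(0,\lambda)$, and $w=0$ on $[\lambda,1]$, where $0<\lambda<1$.

**B3** $\Lambda_F(t_0;w)=0$ and $H_0=\int\psi'_{t_0,w}(u-t_0)\,dF(u)>0$.

Assumption B3 says that the fit is nondegenerate. Let $W(t)=(t-q(t),t+q(t))$, with $G_t\{q(t)\}=\lambda$, be the window of untrimmed errors.

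Let $\mathcal W_\eta$ consist of the weights $\tilde w=w+v$ satisfying B2, where $v$ is infinitely differentiable, has compact support in $(0,\lambda)$, and $\sup(|v|+|v'|)<\eta$. For small $\eta$, the intercept equation has a unique root $t(\tilde w)$ near $t_0$; see Appendix B.

**Theorem 5.** *Let Assumption B hold and let $\nu$ be a finite signed measure. There is $\eta>0$ such that $\Lambda_\nu\{t(\tilde w);\tilde w\}=0$ for all $\tilde w\in\mathcal W_\eta$ if and only if one of the following holds:*

1. *the restrictions of $F$ and $\nu$ to $W(t_0)$ are both symmetric about $t_0$;*
2. *on a neighborhood of the closure of $W(t_0)$, the measure $\nu$ has density $\kappa f+c$ for some constants $\kappa$ and $c$.*

For smooth weights, this identifies the dependence that asymmetric errors may have. Suppose $F$ is not symmetric on the window. The slope equations then hold for all nearby weights exactly when $\mathrm E(z\mid\varepsilon=u)$ is an affine function of $1/f(u)$ near the window. The model is correctly specified at $x$ for all nearby weights exactly when, near the window,

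$$f(u\mid x)=\kappa(x)f(u)+c(x). \tag{4}$$

For example, the good errors may have one asymmetric density, while the outliers are uniform on a long interval and occur with a probability depending on $x$. Such a flat component is familiar from robust clustering (Hennig, 2004). This model violates (SI), so by Theorem 3 it is misspecified for some member of every open family of monotone M-estimators. Trimming thus enlarges the class of admissible errors, and (4) describes the enlargement completely.

We make no necessity claim for indicator weights alone. Their normal equations see only the mass and the first moment of $\nu$ in each window. If the windows share an interval, one can add to $\nu$ any signed measure on that interval with zero mass and zero first moment without changing the equations.

# 5. Approximate agreement

Symmetry and independence rarely hold exactly, so we now measure how much the slopes differ. Fix $\psi_0\in\Psi_+$ and put $\varepsilon=y-x^\top\beta(\psi_0)$.

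**Assumption C.** For some $M\ge1$, we have $\|x\|\le M$, and the smallest eigenvalue of $\mathrm E(xx^\top)$ is at least $1/M$. Given $x$, the error $\varepsilon$ has a density bounded by $M$ and satisfies $P(|\varepsilon|\le M\mid x)\ge1/2$.

Let $U_\eta$ consist of the functions $\psi_0+\chi$, where $\chi$ is odd and nondecreasing with $|\chi|\le\eta$. Here $\chi$ need not be smooth, and $\beta(\psi)$ is still defined by (1). The spread of the slopes is

$$\Delta=\sup_{\psi\in U_\eta}\|b(\psi)-b(\psi_0)\|.$$

With $\tilde z=z-\mathrm E(z\mid|\varepsilon|\le M)$, define

$$\alpha=\sup_{u\ge0}|P(\varepsilon>u)-P(\varepsilon<-u)|,\qquad s=\sup_{u\ge0}\|\mathrm E\{\tilde z\operatorname{sgn}(\varepsilon)I(|\varepsilon|>u)\}\|,$$

$$D(a)=\sup\big\{\|\mathrm E\{\tilde z\,I(\varepsilon\in J)\}\|: J\text{ an interval of length at most }a\big\}.$$

Thus $\alpha$ measures asymmetry, $s$ its variation with the regressors, and $D$ the dependence between errors and regressors.

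**Theorem 6.** *Let Assumption C hold. There is $\eta_0=\eta_0(M,\psi_0)>0$ such that, for $0<\eta\le\eta_0$,*

$$C^{-1}\{s+D(\alpha)\}\le\Delta\le C\{s+D(\alpha)\},$$

*where $C$ depends only on $M$, $\psi_0$, and $\eta$. In particular, $\Delta\ge\alpha D(1)/(2C)$.*

The effects of asymmetry and dependence therefore cannot cancel for all estimators at once. For fixed $M$, $\psi_0$, and $\eta$, the disagreement is $o(n^{-1/2})$ exactly when $s+D(\alpha)$ is. It exceeds that order whenever both $\alpha$ and $D(1)$ exceed the order $n^{-1/4}$. The proof of the lower bound uses only step functions $\chi$ with two steps on $[0,\infty)$, so a four-parameter family already shows the full order of disagreement.

# 6. Conclusion

For open families of M-estimators satisfying Assumption A, on a convex region of regressors, the assumption of symmetric or independent errors is equivalent to correct specification of the linear model. Smoothly trimmed estimators additionally tolerate flat noise in amounts that vary with the regressors.

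These limits are specific to estimators based on absolute residuals. Suppose, for instance, that the error is the sum of a conditionally symmetric term and an asymmetric term independent of everything else. Differences of errors are then conditionally symmetric, so estimators based on differences (Stromberg et al., 2000) are not subject to the same dichotomy.

We have not extended Theorem 1 to infinite designs, or Theorem 5 to slopes that vary with the weights.

# Appendix

## A. Proofs for M-estimators

We call a function of $\psi$ continuous or smooth if it is so in the coefficients of every perturbation (2). The subset of an open family on which a continuous function is nonzero is either empty or an open family.

**Lemma 7.** *Let $\mu_0(\tau),\dots,\mu_K(\tau)$ be smooth curves in a finite-dimensional space of finite signed measures. Let $t_0(\tau)=0$, and let $t_1,\dots,t_K$ be smooth real functions with $t_c(0)=0$ and with $|t_c'(0)|$ positive and distinct. Suppose that*

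$$\sum_{c=0}^K\int\chi\{u-t_c(\tau)\}\,d\mu_c(\tau)(u)=0$$

*for all $\chi\in\mathcal D$ and all $\tau$ near zero. Then $\mu_c(0)=0$ for $c\ge1$, and $\mu_0(0)$ is symmetric about zero.*

*Proof:* By bounded convergence, the identity extends to $\chi(u)=\sin(\omega u)$. We pass to formal Taylor series at $\tau=0$.

For each $c$, the coordinates of $\mu_c(\tau)$ span a finite-dimensional space of series. It has a basis of the form $a_{cl}(\tau)=\tau^{n_{cl}}+\text{higher terms}$, with exponents distinct in $l$. Formally, $\mu_c(\tau)=\sum_la_{cl}(\tau)\mu_{cl}$ for fixed measures $\mu_{cl}$. With $\varphi_{cl}(\omega)=\int e^{i\omega u}d\mu_{cl}(u)$, we obtain

$$\sum_l2i\operatorname{Im}\varphi_{0l}(\omega)\,a_{0l}+\sum_{c\ge1}\sum_l\left\{\varphi_{cl}(\omega)\,a_{cl}e^{-i\omega t_c}-\overline{\varphi_{cl}(\omega)}\,a_{cl}e^{i\omega t_c}\right\}=0. \tag{5}$$

The Taylor coefficients of the series $a_{0l}$ and $a_{cl}e^{\pm i\omega t_c}$ are polynomials in $\omega$. Substitute $\tau=r/\omega$ and multiply each series by $\omega^{n_{cl}}$. As $\omega\to\infty$, they converge coefficientwise to

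$$r^{n_{0l}}\qquad\text{and}\qquad r^{n_{cl}}\exp\{\pm it_c'(0)r\},\quad c\ge1.$$

These limits are linearly independent, because the frequencies $0$ and $\pm t_c'(0)$ are distinct. Hence some maximal minor of the original matrix of Taylor coefficients is a nonzero polynomial in $\omega$.

The series in (5) are therefore independent for all but finitely many $\omega$. By continuity, $\operatorname{Im}\varphi_{0l}=0$ and $\varphi_{cl}=0$, $c\ge1$, for all $\omega$. Setting $\tau=0$ gives the claim. □

**Lemma 8.** *Consider a finite design with support points $x_1,\dots,x_k$. Let $\beta(\psi)$ be a continuous solution of (1) on an open family $U$, with $H=\mathrm E\{xx^\top\psi'(y-x^\top\beta(\psi))\}$ positive definite. Let $V(\psi)$ be the space of derivatives of $\beta$ at $\psi$ in directions $\chi\in\mathcal D$. Then there is $\psi\in U$ such that, with $\beta^0=\beta(\psi)$ and $V=V(\psi)$:*

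1. *equation (3) holds for all $h$ orthogonal to $HV$;*
2. *$V$ is the orthogonal complement of a subset of $\mathcal A=\{x_i\}\cup\{x_i\pm x_j:i<j\}$.*

*Proof:* By the implicit function theorem, $\beta$ is smooth and $V(\psi)=H^{-1}S(\psi)$, where

$$S(\psi)=\{\mathrm E[x\,\chi(y-x^\top\beta(\psi))]:\chi\in\mathcal D\}.$$

Replace $U$ by the open family on which $\dim S(\psi)$ is maximal. For each $a\in\mathcal A$ in turn, restrict $U$ to the scores for which $a$ is not orthogonal to $V(\psi)$, if there are any. Afterwards, each $a\in\mathcal A$ is orthogonal to $V(\psi)$ either for all $\psi\in U$ or for none. Let $\mathcal A_0$ consist of the vectors of the first kind.

Put $V_0=\mathcal A_0^\perp$ and $P=P_{V_0}$. Then $V(\psi)\subset V_0$ on $U$. For $a\in\mathcal A$, we have $Pa=0$ if and only if $a\in\mathcal A_0$.

Fix $\psi\in U$. A real vector space is not a finite union of proper subspaces. We can therefore choose $\chi_0\in\mathcal D$ such that $\beta_\tau=\beta(\psi+\tau\chi_0)$ has a derivative at zero that is orthogonal to no element of $\mathcal A\setminus\mathcal A_0$. For small $\tau$, we have $\beta_\tau-\beta^0\in V_0$.

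Write $Px_i=\sigma_i\zeta_{c(i)}$, where $\sigma_i=\pm1$, $\zeta_0=0$, and the vectors $\pm\zeta_1,\dots,\pm\zeta_K$ are nonzero and distinct. The functions $t_c(\tau)=\zeta_c^\top(\beta_\tau-\beta^0)$ satisfy the assumptions of Lemma 7.

Let $h\perp S(\psi)$. Since the dimension is constant, $h$ extends to a smooth curve $h_\tau\perp S(\psi+\tau\chi_0)$. Let $\xi_i$ be the design probabilities and $G_i$ the distribution of $\sigma_i(y-x_i^\top\beta^0)$ given $x=x_i$. Put

$$\mu_c(\tau)=\sum_{i:\,c(i)=c}\xi_i\,\sigma_i\,(h_\tau^\top x_i)\,G_i.$$

Because elements of $\mathcal D$ are odd, the relation $h_\tau\perp S(\psi+\tau\chi_0)$ is exactly the identity of Lemma 7. Hence, for odd $g$,

$$\mathrm E\{h^\top x\,g(Px,y-x^\top\beta^0)\}=\sum_{c=0}^K\int g(\zeta_c,u)\,d\mu_c(0)(u)=0.$$

For $v\in V_0$, take $g(\zeta,u)=(v^\top\zeta)\psi'(u)$, which is bounded on the support. This gives $h^\top Hv=0$ for all $h\perp S(\psi)$. Thus $HV_0\subset S(\psi)$, so $V_0=V(\psi)$. Both claims follow. □

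*Proof of Theorem 1:* Let $\beta^0+V$ be balanced and $\psi\in\Psi_+$. Let $\beta^0+v$ minimize the criterion over this affine space. It satisfies (1) in the directions of $V$. It also satisfies (1) in the directions of $L$, by (3) with $g(\zeta,u)=\psi(u-v^\top\zeta)$. Hence it equals $\beta(\psi)$. Every balanced affine space thus contains all the estimands.

Now apply Lemma 8 to $U$. Since $H$ is positive definite, $L=(HV)^\perp$ is complementary to $V$, so $\beta^0+V$ is balanced. Choose perturbations whose derivatives form a basis of $V$. By the inverse function theorem, their estimands cover a neighborhood of $\beta^0$ in $\beta^0+V$.

This space is therefore the affine hull of all the estimands. It does not depend on $U$ and is contained in every balanced affine space. □

*Proof of Theorem 2:* By uniqueness of the minimizers, $T_\psi(F_i)$ is constant if $F_i$ is symmetric. If $F_i$ and $F_j$ are congruent, the sum or the difference of their functionals is constant. This proves necessity.

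For sufficiency, apply Lemma 8 with $x_i$ the $i$th unit vector of $\mathbb R^k$ and $\beta(\psi)=(T_\psi(F_i))_{i\le k}$. The matrix $H$ is diagonal. If $V=\mathbb R^k$, the inverse function theorem gives the claim. Otherwise, let $\varepsilon_i$ be the error in group $i$. By part 2 of Lemma 8, there are two possibilities.

If $x_i\perp V$ for some $i$, then (3) with $h=x_i$ shows that $\varepsilon_i$ is symmetric.

If there is no such $i$, then $P_Vx_i=\sigma P_Vx_j=\zeta\ne0$ for some $i<j$ and $\sigma=\pm1$. With $h=H^{-1}(x_i-\sigma x_j)$, equation (3) becomes

$$c_i\,\mathrm Eg(\zeta,\varepsilon_i)=c_j\,\mathrm Eg(\zeta,\sigma\varepsilon_j)$$

for positive constants $c_i$ and $c_j$. Since $\zeta\neq0$, the function $g(\zeta,\cdot)$ is arbitrary. Hence $c_i=c_j$, and $F_i$ and $F_j$ are congruent. Both possibilities are excluded by assumption. □

*Proof of Theorem 3:* We start with part 4. Suppose that $d+1$ points carry asymmetric distributions, no two of which are congruent. By Theorem 2, the values of $m_\psi$ at these points fill an open subset of $\mathbb R^{d+1}$. They also lie in a continuously differentiable image of an open subset of $\mathbb R^d$, which has measure zero. This is a contradiction.

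1\. Sufficiency is immediate. For necessity, fix $\psi_0\in U$ and write $m_{\psi_0}(x)=x^\top\beta^0$. By part 4, there are finitely many asymmetric congruence classes. Choose representatives $G_1,\dots,G_K$ with $T_{\psi_0}(G_k)=0$.

If $F_x$ is in class $k$, the distribution of $y-x^\top\beta^0$ is $G_k$ or its reflection. Put $s_k(x)=1$ or $-1$ accordingly, and $s_k(x)=0$ outside class $k$. Then

$$m_\psi(x)-x^\top\beta^0=\sum_{k=1}^Ks_k(x)\,T_\psi(G_k). \tag{6}$$

By Theorem 2, the vectors $(T_\psi(G_k))_{k\le K}$ span $\mathbb R^K$, so each $s_k$ is linear. A linear function with values in $\{-1,0,1\}$ is constant on a convex set. Thus either $K=0$, or $K=1$ and $s_1$ is a nonzero constant. This is (SI).

2\. If $m_\psi$ is linear, its coefficients solve (1) for every design. For the converse, choose a basis $x_1,\dots,x_p\in\mathcal X$ such that $c=\sum_ia_ix_i$ with all $a_i\ne0$. This excludes only the zero sets of finitely many nonzero polynomials in the points of $\mathcal Z$.

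For a design on this basis, the estimand $\beta$ interpolates $m_\psi$. Let $x=\sum_id_ix_i\in\mathcal X$, with $d_i\ne0$ for some $i$. Replacing $x_i$ by $x$ changes $c^\top\beta$ by $(a_i/d_i)\{m_\psi(x)-x^\top\beta\}$. This change is zero by assumption. Hence $m_\psi$ is linear, and part 1 applies.

3\. Apply the arguments of parts 4 and 1 to the distributions of $y/\sigma(x)$. Equation (6) then holds for $m^\sigma_\psi$, with $s_k(x)=\pm\sigma(x)$ on class $k$ and zero elsewhere. Again $s_k(x)=x^\top\gamma_k$ for some $\gamma_k\ne0$. The product of two such functions cannot vanish identically on $\mathcal X$, so $K\le1$. This gives the stated form, with $\gamma=0$ if $K=0$. Conversely, that form implies $m^\sigma_\psi(x)=x^\top\{\beta^0+\gamma T_\psi(e)\}$. □

*Proof of Theorem 4:* Let $F$ be the distribution of $\varepsilon$ and $\nu(A)=\mathrm E\{z_jI(\varepsilon\in A)\}$. Then $b(\psi)=b$ if and only if $\int\psi\{u-T_\psi(F)\}\,d\nu(u)=0$ for every $j$. Each of the two conditions implies this.

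Conversely, differentiate this identity in a direction $\chi\in\mathcal D$. With $t=T_\psi(F)$, we get

$$\int\chi(u-t)\,d(\nu-\kappa_\psi F)(u)=0,\qquad \kappa_\psi=\frac{\int\psi'(u-t)\,d\nu(u)}{\int\psi'(u-t)\,dF(u)}.$$

If $F$ is symmetric, then $\nu$ is symmetric about the same point, which gives case 1. Otherwise $T_\psi(F)$ has a nonzero derivative along some perturbation. Lemma 7 with $K=1$ and $\mu_0=0$ then gives $\nu=\kappa_\psi F$, which is case 2. □

## B. Proofs for trimming and approximate agreement

*Proof of Theorem 5:* The function $\psi_{t,w}(u)$ is continuously differentiable in $(t,u)$ and vanishes for $|u|\ge q(t)$. Direct differentiation gives

$$\partial_t\Lambda_F(t_0;w)=-H_0+\int_0^\infty u\,w'\{G_{t_0}(u)\}\{f(t_0+u)-f(t_0-u)\}^2\,du<0.$$

For small $\eta$, the root $t(\tilde w)$ near $t_0$ is therefore unique and differentiable in the perturbation. It tends to $t_0$ as $\eta\to0$.

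In case 1, $t(\tilde w)=t_0$ and the equation for $\nu$ holds by symmetry. In case 2, $\Lambda_\nu=\kappa\Lambda_F$ for $t$ near $t_0$, because an odd function has integral zero. This proves sufficiency.

For necessity, differentiate $\Lambda_\nu\{t(\tilde w);\tilde w\}=0$ in a direction $v$. With $t=t(\tilde w)$, we obtain $\Lambda_\nu(t;v)=\kappa\Lambda_F(t;v)$, where $\kappa$ does not depend on $v$. Since $G_t$ maps $(0,q(t))$ homeomorphically onto $(0,\lambda)$, it follows that

$$\nu-\kappa F\ \text{ is symmetric about }t\text{ on }W(t). \tag{7}$$

If $F$ is symmetric on $W(t_0)$, this gives case 1.

Otherwise $t(\tilde w)$ has a nonzero derivative at $w$. Then (7) holds for every $t$ near $t_0$, with some $\kappa(t)$. Write $B_\mu(t;\chi)=\int\chi(u-t)\,d\mu(u)$. For $\chi\in\mathcal D$ supported in $(-q(t),q(t))$,

$$B_\nu(t;\chi)=\kappa(t)B_F(t;\chi). \tag{8}$$

Taking one $\chi$ with $B_F(t_0;\chi)\ne0$ shows that $\kappa$ is smooth near $t_0$. Note that $\partial_t^2B_\mu(t;\chi)=B_\mu(t;\chi'')$ and that $\chi''$ is odd. Differentiating (8) twice and subtracting (8) for $\chi''$ yields

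$$2\kappa'(t)\,\partial_tB_F(t;\chi)+\kappa''(t)\,B_F(t;\chi)=0. \tag{9}$$

The functionals $B_F(t_0;\cdot)$ and $\partial_tB_F(t_0;\cdot)$ are linearly independent on these test functions. Indeed, the first is nonzero. Moreover, $\psi_{t_0,w}$ is a $C^1$-limit of such test functions, by dilation and mollification, and at this limit the two functionals equal $0$ and $-H_0$.

Independence is witnessed by two fixed test functions, so it persists near $t_0$. By (9), $\kappa$ is constant there.

Put $\mu=\nu-\kappa F$. By (8) and its derivative, $\mu$ annihilates $\chi(\cdot-t)$ and $\chi'(\cdot-t)$. Every test function on $W(t)$ with integral zero is a sum of functions of these two types. Hence $\mu$ has a constant density on each $W(t)$.

Since $f>0$, both endpoints of $W(t)$ increase strictly with $t$. These overlapping windows thus cover a neighborhood of the closure of $W(t_0)$, which gives case 2. □

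*Proof of Theorem 6:* The positive constants $c$ and $C$ depend only on $M$, $\psi_0$, and $\eta$, and may change from line to line. In Step 1 they do not depend on $\eta\le1$.

*Step 1: reduction to the normal equations.* For $\psi\in U_\eta$, consider

$$\Gamma(t,d)=-\mathrm E\{(1,\tilde z^\top)^\top\psi(\varepsilon-t-\tilde z^\top d)\}.$$

This is the gradient of a strictly convex function. It is Lipschitz, because the conditional densities and the variation of $\psi$ are bounded. It is strongly monotone on the unit ball, by Assumption C and $\psi_0'>0$. Also, $\|\Gamma(0,0)\|\le C\eta$.

For small $\eta_0$, its root $(t^*,d^*)$ therefore lies in the unit ball, and $d^*=b(\psi)-b(\psi_0)$. Likewise, the root $t_\psi$ of $\mathrm E\psi(\varepsilon-t)=0$ satisfies $|t_\psi|\le C\eta\alpha\le\alpha$.

Put $g_\psi=\mathrm E\{\tilde z\,\psi(\varepsilon-t_\psi)\}$. Strong monotonicity gives $\|d^*\|\le C\|g_\psi\|$. The first coordinate of $\Gamma$ gives $|t^*-t_\psi|\le C\|d^*\|$, and the Lipschitz bound then gives $\|g_\psi\|\le C\|d^*\|$. It thus suffices to prove the bounds for $\delta=\sup_\psi\|g_\psi\|$ in place of $\Delta$.

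*Step 2: the upper bound.* Fix a coordinate $j$. Let $F$ be the distribution of $\varepsilon$ and $\nu(E)=\mathrm E\{\tilde z_jI(\varepsilon\in E)\}$. Define

$$A(t,u)=F(t+u)+F(t-u)-1,$$

$$N(t,u)=\nu(-\infty,t+u]+\nu(-\infty,t-u]-\nu(\mathbb R).$$

Both functions are even in $u$. We have $\alpha=\sup_u|A(0,u)|$, and $s$ is comparable to the maximum over $j$ of $\sup_u|N(0,u)|$.

Outside a countable set, each $\psi\in U_\eta$ equals $\operatorname{sgn}(u)\,\pi[0,|u|)$ for a measure $\pi$ on $[0,\infty)$ of mass $\sup\psi$. Hence

$$\mathrm E\psi(\varepsilon-t)=-\int A(t,u)\,d\pi(u),\qquad \mathrm E\{\tilde z_j\psi(\varepsilon-t)\}=-\int N(t,u)\,d\pi(u).$$

Since $|N(t,u)-N(0,u)|\le2D(|t|)$, we get $\delta\le C\{s+D(\alpha)\}$.

*Step 3: approximate proportionality.* Let $\pi_0$ correspond to $\psi_0$. If $\alpha=0$, then $t_\psi=0$ and $D(\alpha)=0$. Adding to $\pi_0$ an atom of mass $\eta$ at any $u$ gives $\delta\ge\eta s$, as required.

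Assume now $\alpha>0$. After changing the sign of $y$ if necessary, $A(0,u^*)=-\alpha$ for some $u^*\ge0$. The function $A$ is nondecreasing and $2M$-Lipschitz in $t$. The function $A_0(t)=\int A(t,u)\,d\pi_0(u)$ vanishes at zero and satisfies $c\le A_0'\le C$ on $[0,1]$.

We can thus choose constants $c_1\in(0,1/5]$ and $\theta>0$ such that, with $\ell=c_1\alpha$, all $t\in[\ell,5\ell]$ and all $u$ satisfy

$$A(t,u^*)\le-\alpha/2,\qquad|A(t,u)|\le2\alpha,\qquad2\theta\alpha\le A_0(t)\le\eta\alpha/8.$$

For such $t$, for $u\ge0$, and for $r\in\{0,\theta\}$, put

$$a=\frac{A_0(t)+rA(t,u)}{|A(t,u^*)|}\in[0,\eta/2].$$

Add to $\pi_0$ atoms of mass $a$ at $u^*$ and $r$ at $u$. The resulting score belongs to $U_\eta$ and has $t_\psi=t$. Subtracting the slope equations for $r=\theta$ and $r=0$ gives

$$|N(t,u)-\kappa(t)A(t,u)|\le2\delta/\theta,\qquad\kappa(t)=N(t,u^*)/A(t,u^*). \tag{10}$$

By evenness, (10) holds for all real $u$.

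*Step 4: the factor is nearly constant.* Put $m=3\ell$, $\kappa=\kappa(m)$, and $R=N-\kappa A$. This function has the form $R(t,u)=Q(t+u)+Q(t-u)$, where the increments of $Q$ are those of $\nu-\kappa F$. It therefore satisfies d'Alembert's identity

$$R(m-h,u)+R(m+h,u)=R(m,u-h)+R(m,u+h).$$

For $h\in[\ell,2\ell]$, this and (10) give

$$\big|\{\kappa(m-h)-\kappa\}A(m-h,u)+\{\kappa(m+h)-\kappa\}A(m+h,u)\big|\le C\delta.$$

Integrate against the measure constructed in Step 3 for $t=m-h$ and $r=0$. The integral of $A(m-h,\cdot)$ is zero. The integral of $A(m+h,\cdot)$ is at least $A_0(m+h)-A_0(m-h)\ge c\alpha$.

Consequently, $|\kappa(t)-\kappa|\le C\delta/\alpha$ on $[4\ell,5\ell]$. By (10), $|R(t,u)|\le C\delta$ for these $t$ and all $u$.

*Step 5: the lower bound.* For any $v$ and $0\le h\le2\ell$, both $Q(v)+Q(8\ell-v)$ and $Q(v+h)+Q(8\ell-v)$ are values of $R$ with $t\in[4\ell,5\ell]$. Hence

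$$|\nu(J)-\kappa F(J)|\le C\delta$$

for every interval $J$ of length at most $2\ell$.

Sum this bound over a partition of $[-M,M]$. This interval has $\nu$-measure zero and $F$-measure at least $1/2$, so $|\kappa|\le C\delta/\alpha$. Since the density of $F$ is bounded, $|\nu(J)|\le C\delta$ for all intervals of length at most $\alpha$. Applying this to every coordinate gives $D(\alpha)\le C\delta$. Finally,

$$|N(0,u)|\le|R(4\ell,u)|+2\alpha|\kappa|+2D(\alpha)\le C\delta,$$

so $s\le C\delta$. The number of coordinates is controlled by $M$, because Assumption C implies $p\le M^3$.

The last claim is trivial for $\alpha=0$. For $\alpha>0$, it follows from $D(1)\le\lceil1/\alpha\rceil D(\alpha)\le2D(\alpha)/\alpha$. □

# References

[1] Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *The Annals of Statistics* **3**, 1045–1069.

[2] Buja, A., Brown, L., Kuchibhotla, A. K., Berk, R., George, E. and Zhao, L. (2019). Models as approximations II: a model-free theory of parametric regression. *Statistical Science* **34**, 545–565.

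[3] Carroll, R. J. (1979). On estimating variances of robust estimators when the errors are asymmetric. *Journal of the American Statistical Association* **74**, 674–679.

[4] Carroll, R. J. and Ruppert, D. (1982). Robust estimation in heteroscedastic linear models. *The Annals of Statistics* **10**, 429–441.

[5] Carroll, R. J. and Welsh, A. H. (1988). A note on asymmetry and robustness in linear regression. *The American Statistician* **42**, 285–287.

[6] Čížek, P. (2010). Reweighted least trimmed squares: an alternative to one-step estimators. CentER Discussion Paper 2010-91, Tilburg University.

[7] Doksum, K. A. (1975). Measures of location and asymmetry. *Scandinavian Journal of Statistics* **2**, 11–22.

[8] Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *The Annals of Statistics* **30**, 583–616.

[9] Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. *Econometrica* **52**, 681–700.

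[10] Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location-scale mixtures. *The Annals of Statistics* **32**, 1313–1340.

[11] Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *The Annals of Statistics* **1**, 799–821.

[12] Koenker, R. (2005). *Quantile Regression*. Cambridge: Cambridge University Press.

[13] Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields* **172**, 983–1079.

[14] Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17**, 1009–1052.

[15] Newey, W. K. and Steigerwald, D. G. (1997). Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. *Econometrica* **65**, 587–599.

[16] Stromberg, A. J., Hössjer, O. and Hawkins, D. M. (2000). The least trimmed differences regression estimator and alternatives. *Journal of the American Statistical Association* **95**, 853–864.

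[17] Víšek, J. Á. (2002). The least weighted squares I. The asymptotic linearity of normal equations. *Bulletin of the Czech Econometric Society* **9(15)**, 31–58.

[18] Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *The Annals of Statistics* **15**, 642–656.
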